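# Weak compactness versus norm compactness of efficient controls

Claude

*Autonomous unpublished manuscript*

### On the limits of existence theory for semivectorial bilevel elliptic control

**Abstract.** Dempe and Mehlitz proved the existence of solutions to semivectorial bilevel optimal control problems whose follower trades off a tracking term, an $L^2$-cost, and an $L^1$-cost. Their argument needs a weakly sequentially lower semicontinuous upper level objective. We determine when this assumption can be dropped for linear elliptic state equations with Lipschitz leading coefficients, distributed control and observation, and box constraints. To this end, we characterize the scalarization weights at which the optimal control is discontinuous in norm. There are at most countably many, and none if the potential (the zero-order coefficient) belongs to $H^2_{\mathrm{loc}}$. Both statements are sharp. In dimension at least two, there is a potential of class $C^{1,\gamma}$ for all $\gamma<1$ such that every nonempty, bounded, countable set of positive sparsity weights is the exact discontinuity set for some desired state. This also yields a convex bicriterial control problem whose weakly efficient set is an arc in the weak topology but totally disconnected in norm. On this set, every upper level objective has a dense set of local minimizers.

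**Keywords:** Bilevel programming, Existence theory, Multiobjective optimization, Singular controls, Sparse optimal control

**MSC:** 49J20, 49K40, 90C29, 90C48

## 1 Introduction

In a semivectorial bilevel program, the leader optimizes over the weakly efficient points of a multicriterial problem. Existence results for control problems of this type go back to [Bonnel and Morgan, 2012]. In [Dempe and Mehlitz, 2018], such programs are compared with a scalar surrogate in Banach spaces; see [Benko and Mehlitz, 2021] for a later, more general study of such surrogates. Dempe and Mehlitz derive an existence result (their Theorem 4.5) and apply it to a follower who minimizes a tracking term, an $L^2$-cost, and an $L^1$-cost (their Theorems 4.6 and 4.7). Their proof rests on weak compactness, so the leader's objective has to be weakly sequentially lower semicontinuous. This excludes the measure of the control's support and double-well penalties, for instance. Such objectives would be admissible if the weakly efficient set were compact in norm.

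Norm compactness is a question about the stability of optimal controls w.r.t. the scalarization weights. As long as the $L^2$-cost has positive weight, weak convergence of optimal controls is easily upgraded to strong convergence, see e.g. [Wachsmuth and Wachsmuth, 2011] and, for a bilevel problem, [Clason et al., 2026]. The same is true at bang-bang controls, see [Visintin, 1984], and quantitative estimates for these are given in [Qui and Wachsmuth, 2017, Casas et al., 2022]. However, the weakly efficient set also contains the controls for which the $L^2$-cost has weight zero, and these may have singular arcs. By [Domínguez Corella and Wachsmuth, 2023, Theorem 4.7], a strict minimizer of an affine control problem is stable under *all* small linear perturbations only if it is bang-bang. That result does not tell us whether a change of the weights is harmful.

We settle this question for box-constrained distributed control of the equation $-\operatorname{div}(M\nabla y)+cy=u$ with Lipschitz continuous $M$ and observation on the whole domain.

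- We identify the weights at which the control is discontinuous in norm, and show that there are at most countably many (Theorem 3.4).
- Countability is optimal. In dimension $d\ge2$, for the bounds $0\le u\le 1$ and any potential $c$ which is nowhere $H^2$, every nonempty, bounded, countable set of positive sparsity weights occurs (Theorem 3.6). Such potentials can be arbitrarily small and of class $C^{1,\gamma}$ for all $\gamma<1$.
- We give necessary and sufficient conditions for dropping weak lower semicontinuity in the two control models of Dempe and Mehlitz (Theorems 4.1 and 4.2).
- In the setting of the second item, and without the $L^2$-cost, the weakly efficient set can be totally disconnected with a dense set of isolated points (Theorem 4.3). For continuous convex objectives on a compact convex set in finite dimensions, it is always connected, see [Warburton, 1983].

The main analytical tool adapts the local energy method for dead cores, see [Bernis, 1984, Díaz and Véron, 1985], to density points of measurable sets.

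Section 2 introduces the model and a first counterexample. The dependence of the control on the weights is studied in Section 3. Section 4 contains the consequences for bilevel programming, and Section 5 closes the paper.

**Notation** The norm of $L^2(\Omega)$ is $\|\cdot\|$, and $\rightharpoonup$ denotes weak convergence. Topological notions refer to the norm unless stated otherwise. We write $|E|$ for the Lebesgue measure of $E$, $\chi_E$ for its characteristic function, $B_r(\omega)$ for an open ball, and $B_r:=B_r(0)$. Relations between functions or measurable sets are understood up to null sets. The standard simplex of $\mathbb R^3$ is $\Delta^3$. Finite sets count as countable.

## 2 The model and its scalarization

The following assumption is in force throughout.

**Assumption 2.1.** *The set $\Omega\subset\mathbb R^d$ is a bounded domain. The matrix field $M$ on $\Omega$ is symmetric, Lipschitz continuous, and uniformly positive definite, and $0\le c\in L^\infty(\Omega)$. We set $Ay:=-\operatorname{div}(M\nabla y)+cy$ and let $Su\in H_0^1(\Omega)$ be the solution of $Ay=u$. Finally, $y_{\mathrm d},u_a,u_b\in L^2(\Omega)$ are given with $u_a\le u_b$, and $U_{\mathrm{ad}}:=\{u\in L^2(\Omega)\mid u_a\le u\le u_b\}$.*

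The operator $S$ on $L^2(\Omega)$ is self-adjoint, compact, and injective. We use two standard facts for open $O\subset\Omega$, see [Gilbarg and Trudinger, 2001, Theorem 8.8 and Lemma 7.7]. First, $y\in H^1(O)$ and $Ay\in L^2(O)$ imply $y\in H^2_{\mathrm{loc}}(O)$. Second, if $y,\tilde y\in H^2_{\mathrm{loc}}(O)$ agree on a measurable set, then so do $Ay$ and $A\tilde y$.

Let $\Psi_{\mathrm{we}}$ be the set of weakly efficient points of

$$\left.\begin{array}{r}\tfrac12\|Su-y_{\mathrm d}\|^2\\ \tfrac12\|u\|^2\\ \|u\|_{L^1(\Omega)}\end{array}\right\}\to\text{“min”}\qquad u\in U_{\mathrm{ad}}.\tag{MOC}$$

The associated upper level problem is

$$J(u)\to\min,\qquad u\in\Psi_{\mathrm{we}}.\tag{BOC}$$

For $z\in\Delta^3$, the $z$-weighted sum of the three objectives has a unique minimizer $\Phi(z)$ over $U_{\mathrm{ad}}$. Indeed, it is strictly convex unless $z=(0,0,1)$, in which case the minimizer is the pointwise projection of $0$ onto $[u_a,u_b]$. By convexity, $\Psi_{\mathrm{we}}=\Phi(\Delta^3)$, see [Jahn, 2004].

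If $z_1>0$, we put $\alpha:=z_2/z_1$ and $\beta:=z_3/z_1$. The scalarized problem then reads

$$\tfrac12\|Su-y_{\mathrm d}\|^2+\tfrac\alpha2\|u\|^2+\beta\|u\|_{L^1(\Omega)}\to\min,\qquad u\in U_{\mathrm{ad}}.\tag{1}$$

We denote its solution by $u_{\alpha,\beta}$ and abbreviate $u_\beta:=u_{0,\beta}$. With the adjoint state $q:=S(y_{\mathrm d}-Su)$, a control $u$ solves (1) if and only if

$$u(\omega)\in\operatorname*{argmin}_{t\in[u_a(\omega),u_b(\omega)]}\left\{\tfrac\alpha2t^2+\beta|t|-q(\omega)t\right\}\quad\text{for a.e. }\omega\in\Omega.\tag{2}$$

In particular, the adjoint state $q_\beta$ of $u_\beta$ equals $\beta\operatorname{sign}u_\beta$ on the *singular set*

$$\Sigma_\beta:=\{u_a<u_\beta<u_b,\ u_\beta\ne0\}.$$

We first record what standard arguments give.

**Lemma 2.2.** *Let $y_l\to y_{\mathrm d}$, $a_l\to u_a$, $b_l\to u_b$ in $L^2(\Omega)$ with $a_l\le b_l$, and let $z_l\to z$ in $\Delta^3$. Let $u_l$ minimize the $z_l$-weighted sum for the desired state $y_l$ and the bounds $a_l,b_l$. Then $u_l\rightharpoonup\Phi(z)$, and the convergence is strong if $z_2>0$ or $z_1=0$. Moreover, for fixed data and fixed $\beta$, we have $u_{\alpha,\beta}\to u_\beta$ as $\alpha\downarrow0$.*

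*Proof.* Let $u:=\Phi(z)$, and let $j$ be the limiting weighted sum. The sequence $\{u_l\}$ is bounded, and its weak cluster points lie in $U_{\mathrm{ad}}$. The pointwise projections of $u$ onto $[a_l,b_l]$ converge strongly to $u$. Comparing $u_l$ with them gives $\limsup j(u_l)\le j(u)$. Weak lower semicontinuity and uniqueness yield $u_l\rightharpoonup u$, and each objective with positive weight converges to its value at $u$.

If $z_2>0$, this gives $\|u_l\|\to\|u\|$ and hence strong convergence. If $z=(0,0,1)$, let $u_l^\circ$ be the projection of $0$ onto $[a_l,b_l]$. Then $u_l^\circ\to u$, and $|u_l-u_l^\circ|=|u_l|-|u_l^\circ|$ tends to zero in $L^1(\Omega)$. Since $|u_l|\le|a_l|+|b_l|$, Vitali's theorem gives convergence in $L^2(\Omega)$. The last assertion follows from weak convergence and $\|u_{\alpha,\beta}\|\le\|u_\beta\|$. □

Thus, only the weights $(1,0,\beta)/(1+\beta)$ can cause trouble. Whether they do depends on a smoothness property of Lusin type. For open $O\subset\Omega$, let

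$$V(O):=\{\psi\in H^1(O)\mid A\psi\in H^1(O),\ A^2\psi\in L^2(O)\}.$$

We say that $\psi_l\to0$ in $V(O)$ if $\psi_l$, $A\psi_l$, and $A^2\psi_l$ tend to zero in $L^2(O)$. The space $V(\Omega)$ contains the range of $S^2$, so it is dense in $L^2(\Omega)$.

**Definition 2.3.** *Let $h\colon\Omega\to\mathbb R$ be measurable.*

1. *A measurable set $E$ is a* patch *for $h$ if there are an open set $O$ with $E\subset O\subset\Omega$ and $\psi\in V(O)$ such that $h=\psi$ on $E$.*
2. *The* rough set *$N(h)$ is the complement in $\Omega$ of a countable union of patches of maximal measure. We write $N:=N(1)$.*
3. *The function $h$ is* nowhere $H^2$ *if $\{\omega\in O\mid h(\omega)=\tilde h(\omega)\}$ is null for all open $O\subset\Omega$ and all $\tilde h\in H^2_{\mathrm{loc}}(O)$.*

The maximal measure is attained by the union of a maximizing sequence. Every patch for $h$ meets $N(h)$ in a null set, so $N(h)$ is well defined up to null sets.

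**Lemma 2.4.** *We have $N=N(Sc)$. If $v\in L^2(\Omega)$ is of class $H^2_{\mathrm{loc}}$ on an open subset of full measure, then $|N(Sv)|=0$. If $v$ is nowhere $H^2$, then $N(Sv)=\Omega$.*

*Proof.* From $A(1-Sc)=0$, we get $1-Sc\in V(\Omega)$, which proves the first claim. If $v\in H^2(B)$ for a ball $B\subset\Omega$, then $Sv\in V(B)$, which proves the second. Finally, if $Sv=\psi$ on $E\subset O$ with $\psi\in V(O)$, then $v=A\psi$ on $E$, and $A\psi\in H^2_{\mathrm{loc}}(O)$. □

The next example shows that weak lower semicontinuity cannot simply be deleted from [Dempe and Mehlitz, 2018, Theorem 4.5].

**Example 2.5.** With $n_j:=2^{j!}$, consider the Weierstrass-type function

$$W(\omega):=\sum_{j\ge1}j!\,n_j^{-2}\cos(n_j\omega_1).$$

We have $|W|<1$. Since $\sum_j j!\,n_j^{\gamma-1}<\infty$, the function $W$ is of class $C^{1,\gamma}$ for all $\gamma<1$.

We claim that $W$ is nowhere $H^2$. Let $\delta_j$ be the central second difference quotient in the first coordinate with step $\pi/n_j$. The summands with index $i<j$ contribute at most $\sum_{i<j}i!=o(j!)$ to $\delta_jW$. Those with $i>j$ contribute at most $n_j^2\sum_{i>j}i!\,n_i^{-2}=o(1)$. Hence, uniformly in $\omega$,

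$$\delta_jW(\omega)=j!\left(-4\pi^{-2}\cos(n_j\omega_1)+o(1)\right).$$

Suppose that $W$ agrees with an $H^2_{\mathrm{loc}}$-function $h$ on a set $E$ with $|E|>0$. After shrinking $E$ and cutting off $h$, we may assume $h\in H^2(\mathbb R^d)$, so $\{\delta_jh\}$ is bounded in $L^2(\mathbb R^d)$. By continuity of translations, $\delta_jW=\delta_jh$ on sets $E_j\subset E$ with $|E\setminus E_j|\to0$. But $\int_{E_j}\cos^2(n_j\omega_1)\,\mathrm d\omega\to|E|/2$, a contradiction.

Now let $A:=-\Delta+t(1+W)$ with any $t>0$. Then $N=\Omega$ by Lemma 2.4. Choose $u_a=0$, $u_b=1$, $y_{\mathrm d}=S(\frac12)$, and

$$J(u):=\int_\Omega u(1-u)\,\mathrm d\omega+\|Su-y_{\mathrm d}\|^2.$$

This continuous quadratic functional is positive on $U_{\mathrm{ad}}$. For $\beta>0$, the function $q_\beta=S^2(\frac12-u_\beta)\in V(\Omega)$ equals $\beta$ on $\Sigma_\beta$. Thus, $\Sigma_\beta$ is a patch for $1$ and therefore null, so $u_\beta$ takes only the values $0$ and $1$. Since $u_\beta\rightharpoonup u_0=\frac12$ as $\beta\downarrow0$, we obtain $J(u_\beta)\to0$. Hence, (BOC) has no solution.

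## 3 On the continuity of efficient controls with respect to the weights

We call $\beta\ge0$ *critical* if $|\Sigma_\beta\cap N|>0$. Our first goal is to show that the critical weights are exactly the points of discontinuity. The following lemma rules out oscillations on singular arcs. In its application, $e_l$ is a switching function, and $g_l$ is essentially the error in the control.

**Lemma 3.1.** *Let $O\subset\Omega$ be open, $E\subset O$ measurable, $\kappa,\varepsilon\in(0,1]$, and $0<\lambda_l\to0$. For $e_l\in V(O)$, set $w_l:=Ae_l$ and $g_l:=-Aw_l$. Assume that $e_l\to0$ and $w_l\to0$ in $L^2(O)$, and that $|g_l|\le G$ for some $G\in L^2(O)$. Let $F_l\subset E$ be measurable sets such that*

$$\begin{aligned}&g_le_l\ge\kappa|e_l|,\quad |e_l|\ge\kappa\lambda_l&&\text{on }F_l,\\ &g_le_l\ge-\varepsilon\lambda_l,\quad |e_l|\le\lambda_l&&\text{on }E\setminus F_l.\end{aligned}$$

*Then $\limsup_l|F_l|\le2^d\varepsilon\kappa^{-2}|E|$.*

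*Proof.* The assumptions imply

$$g_le_l\ge\kappa|e_l|-2\lambda_l\quad\text{and}\quad g_le_l\ge\lambda_l(\kappa^2\chi_{F_l}-\varepsilon)\qquad\text{on }E.\tag{3}$$

By Lebesgue's differentiation theorem, almost every $\omega_0\in E$ satisfies

$$\eta(r):=\Big(r^{-d}\int_{B_r(\omega_0)\setminus E}(G+1)^2\,\mathrm d\omega\Big)^{1/2}\to0\quad\text{as }r\downarrow0.$$

Fix such a point. The constants $C,C_0,C_1$ below depend only on $d$, $M$, $c$, and $\kappa$.

*Step 1: estimates at one scale.* For $r\le1$ with $\overline{B_r(\omega_0)}\subset O$, define on $B_1$

$$e(x):=r^{-4}e_l(\omega_0+rx),\quad w(x):=r^{-2}w_l(\omega_0+rx),\quad g(x):=g_l(\omega_0+rx).$$

Then $A_re=w$ and $A_rw=-g$, where $A_r$ has the coefficients $M_r:=M(\omega_0+r\,\cdot)$ and $r^2c(\omega_0+r\,\cdot)$. Set $\mu:=\lambda_lr^{-4}$ and

$$\mathcal E=\mathcal E_l(r):=\int_{B_1}\big(w^2+e^2+|e|\big)\,\mathrm dx,$$

and suppose that $\mathcal E\le1$. For fixed radii $s<t\le1$, Caccioppoli's inequality reads

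$$\|e\|_{H^1(B_s)}^2\le C\|e\|_{L^2(B_t)}\big(\|e\|_{L^2(B_t)}+\|w\|_{L^2(B_t)}\big).$$

In particular, $\|e\|_{H^1(B_{7/8})}\le C\mathcal E^{1/2}$. With $\theta:=2/(d+2)$, Nash's inequality gives

$$\|e\|_{L^2(B_{7/8})}\le C\|e\|_{H^1(B_{7/8})}^{1-\theta}\|e\|_{L^1(B_{7/8})}^\theta\le C\mathcal E^{(1+\theta)/2}.$$

Put $\tau:=\theta/4$. A second use of Caccioppoli's inequality yields

$$\|e\|_{H^1(B_{3/4})}\le C\mathcal E^{1/2+\tau}.\tag{4}$$

Fix $\zeta\in C_c^\infty(B_{3/4})$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{1/2}$. Testing $A_rw=-g$ with $\zeta e$ gives $\int wA_r(\zeta e)\,\mathrm dx=-\int\zeta ge\,\mathrm dx$. By the product rule and (4),

$$\int\zeta(w^2+ge)\,\mathrm dx=\int w\big(2M_r\nabla\zeta\cdot\nabla e+e\operatorname{div}(M_r\nabla\zeta)\big)\,\mathrm dx\le C\mathcal E^{1+\tau}.\tag{5}$$

Outside the rescaled copy of $E$, the integral of $(|g|+1)|e|$ is at most $\eta(r)$. On that copy, (3) holds with $\mu$ in place of $\lambda_l$. The first inequality in (3) and estimate (5) therefore give

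$$\int_{B_{1/2}}(w^2+\kappa|e|)\,\mathrm dx\le C\mathcal E^{1+\tau}+\eta(r)+2|B_1|\mu.$$

Combining this with (4) and rescaling by the factor $2$, we obtain

$$\mathcal E_l(r/2)\le C_0\big(\mathcal E_l(r)^{1+\tau}+\eta(r)+\mu\big).\tag{6}$$

Using the second inequality in (3) instead, and enlarging $C_0$ if necessary, we obtain

$$\kappa^2\,\frac{|F_l\cap B_{r/2}(\omega_0)|}{|B_{r/2}|}\le2^d\varepsilon+\frac{C_0}{\mu}\big(\mathcal E_l(r)^{1+\tau}+\eta(r)\big).\tag{7}$$

*Step 2: iteration.* Let $L$ be so large that $\delta:=4C_0/L$ satisfies $\delta\le1$ and $C_0\delta^\tau\le\frac12$. Set $r_l:=(L\lambda_l)^{1/4}$. Choose $r_0$ admissible in Step 1 such that $\eta\le1/L$ on $(0,r_0]$.

For large $l$, we have $r_l\le r_0$ and $\mathcal E_l(r)\le\delta$ for all $r\in[r_0/2,r_0]$. If $r\in[r_l,r_0]$ and $\mathcal E_l(r)\le\delta$, then (6) gives $\mathcal E_l(r/2)\le\delta/2+2C_0/L=\delta$. By induction, $\mathcal E_l(r_l)\le\delta$.

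Let $m_l(\omega_0):=|F_l\cap B_{r_l/2}(\omega_0)|/|B_{r_l/2}|$. We apply (7) with $r=r_l$, so that $\mu=1/L$. Since $\eta(r_l)\to0$,

$$\limsup_l\,\kappa^2m_l(\omega_0)\le2^d\varepsilon+C_0L\delta^{1+\tau}=2^d\varepsilon+C_1L^{-\tau}.$$

*Step 3: integration.* The radius $r_l$ does not depend on $\omega_0$. By Fubini's theorem and Lebesgue's density theorem,

$$\int_Em_l(\omega_0)\,\mathrm d\omega_0=\int_{F_l}\frac{|E\cap B_{r_l/2}(\omega)|}{|B_{r_l/2}|}\,\mathrm d\omega=|F_l|-o(1).$$

As $0\le m_l\le1$, Fatou's lemma gives $\limsup_l|F_l|\le\kappa^{-2}(2^d\varepsilon+C_1L^{-\tau})|E|$. Now let $L\to\infty$. □

We deduce a local criterion for strong convergence. It needs no smoothness of the limiting desired state or of the bounds.

**Proposition 3.2.** *Let $y_l,a_l,b_l$ be as in Lemma 2.2, and let $0\le\alpha_l\to0$ and $0\le\beta_l\to\beta$. Let $u_l$ solve (1) for these data. Let $O\subset\Omega$ be open and $E\subset O$ measurable, and assume the following:*

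*(a) there are $\psi_l\to0$ in $V(O)$ with $S(y_l-y_{\mathrm d})=\psi_l$ on $E$;*

*(b) $|E\cap\Sigma_\beta\cap N|=0$, or $\beta_l=\beta$ for all $l$.*

*Then $u_l\to u_\beta$ in $L^2(E)$.*

*Proof.* Write $u:=u_\beta$ and $q:=q_\beta$, and let $q_l$ be the adjoint state of $u_l$. By the last assertion of Lemma 2.2, each vanishing $\alpha_l$ can be replaced by a number in $(0,1/l)$ which changes $u_l$ by at most $1/l$ in norm. So we may assume $\alpha_l>0$.

We have $u_l\rightharpoonup u$ and $q_l\to q$. By a subsequence argument, we may also assume that $a_l$, $b_l$, $q_l$, and $A^2\psi_l$ converge almost everywhere and are dominated by a square integrable function. It then suffices to prove convergence in measure on each of countably many sets covering $E$.

*Step 1: endpoints.* Let $I(\omega)$ be the compact interval of minimizers in (2) for the limit problem. For almost every $\omega$, it contains $u(\omega)$ and all cluster points of $\{u_l(\omega)\}$. On the set $\{u=\max I\}$, the positive part of $u_l-u$ thus tends to zero in $L^1$. By weak convergence, so does the negative part. The set $\{u=\min I\}$ is treated in the same way.

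*Step 2: the switching function.* At the remaining points, $u$ lies in the interior of $I$. There, with $\sigma:=\operatorname{sign}u\in\{-1,0,1\}$, we have $u_a<u<u_b$ and $q=\sigma\beta$. Moreover, $\sigma=0$ is possible only if $\beta=0$.

Splitting $E$, we may assume that it consists of such points and that $\sigma$ is constant on $E$. If $\sigma(\beta_l-\beta)=0$ for all $l$, put $\psi:=0$. Otherwise, (b) allows us to split $E$ into countably many patches for $1$. After shrinking $O$, we may then assume that some $\psi\in V(O)$ equals $1$ on $E$.

Fix $\kappa\in(0,\frac12]$ and $\varepsilon\in(0,\kappa/2]$. Choose $\phi\in V(\Omega)$ with $|\{|u-\phi|>\varepsilon\}|\le\varepsilon$, and define

$$e_l:=S^2(u-u_l)+\psi_l-\sigma(\beta_l-\beta)\psi-\alpha_l\phi\in V(O).$$

Then $e_l\to0$ and $Ae_l\to0$ in $L^2(O)$. With $s_l:=u_l-u$, we have $g_l:=-A^2e_l=s_l+h_l$, where $h_l\to0$ almost everywhere. The sequence $\{g_l\}$ is dominated in $L^2(O)$.

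On $E$, we have $e_l=q_l-\sigma\beta_l-\alpha_l\phi$. Hence, (2) gives

$$e_l=\alpha_ls_l+\beta_l(\sigma_l-\sigma)+\nu_l+\alpha_l(u-\phi)\quad\text{on }E,\tag{8}$$

where $\sigma_l\in\partial|\cdot|(u_l)$ and $\nu_l$ lies in the normal cone to $[a_l,b_l]$ at $u_l$.

*Step 3: application of Lemma 3.1.* Let

$$E_\kappa:=E\cap\{u_a+2\kappa\le u\le u_b-2\kappa,\ |u|\ge\kappa|\sigma|\}.$$

By Egorov's theorem, there is $\tilde E\subset E_\kappa$ with $|E_\kappa\setminus\tilde E|\le2\varepsilon$ on which, for all large $l$,

$$|u-\phi|\le\varepsilon,\qquad|h_l|\le\varepsilon,\qquad a_l+\kappa\le u\le b_l-\kappa.$$

On $\tilde E$, each of the first three summands in (8) has a nonnegative product with $s_l$, by monotonicity. Put $\lambda_l:=\alpha_l$ if $\sigma\ne0$, and $\lambda_l:=\alpha_l+\beta_l$ if $\sigma=0$. In both cases, $0<\lambda_l\to0$. Let $F_l:=\tilde E\cap\{|s_l|\ge\kappa\}$.

On $F_l$, both $g_l$ and $e_l$ have the sign of $s_l$, and $|g_l|\ge\kappa/2$. Furthermore, $|e_l|\ge\kappa\lambda_l/2$; for $\sigma=0$, this uses $|\sigma_l|=1$.

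On $\tilde E\setminus F_l$, we have $\nu_l=0$, and $\sigma_l=\sigma$ unless $\sigma=0$. Thus, $|e_l|\le\lambda_l$ and $g_le_l=s_le_l+h_le_l\ge-2\varepsilon\lambda_l$.

Lemma 3.1, applied to $\tilde E$ with the constants $\kappa/2$ and $2\varepsilon$, now yields

$$\limsup_l\big|E_\kappa\cap\{|u_l-u|\ge\kappa\}\big|\le2\varepsilon+2^{d+3}\varepsilon\kappa^{-2}|\Omega|.$$

Letting $\varepsilon\downarrow0$ shows that the left-hand side vanishes. Since $E_\kappa$ increases to $E$ as $\kappa\downarrow0$, we obtain convergence in measure on $E$. □

On the rough set, in contrast, a singular arc does not survive any change of $\beta$.

**Lemma 3.3.** *If $\beta,\beta'\ge0$ are distinct, then $|\Sigma_\beta\cap\Sigma_{\beta'}\cap N|=0$.*

*Proof.* Split $\Sigma_\beta\cap\Sigma_{\beta'}$ into four parts according to the signs of $u_\beta$ and $u_{\beta'}$. On each part, the function $q_\beta-q_{\beta'}=S^2(u_{\beta'}-u_\beta)\in V(\Omega)$ equals one of the nonzero constants $\pm\beta\pm\beta'$. Hence, each part is a patch for $1$. □

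**Theorem 3.4.** *The mapping $\Phi\colon\Delta^3\to L^2(\Omega)$ is discontinuous exactly at the points $(1,0,\beta)/(1+\beta)$ with $\beta$ critical. There are at most countably many critical weights. There are none if $c$ is of class $H^2_{\mathrm{loc}}$ on an open subset of full measure.*

*Proof.* Continuity at all other points follows from Lemma 2.2 and from Proposition 3.2 with $E=O=\Omega$ and $\psi_l=0$.

Let $\beta$ be critical. By Lemma 3.3, every $u_{\beta'}$ with $\beta'\ne\beta$ takes its values in $\{0,u_a,u_b\}$ on $\Sigma_\beta\cap N$. Consequently,

$$\|u_{\beta'}-u_\beta\|\ge\big\|\min\{|u_\beta|,\,u_\beta-u_a,\,u_b-u_\beta\}\big\|_{L^2(\Sigma_\beta\cap N)}>0\quad\text{for all }\beta'\ne\beta,\tag{9}$$

which proves discontinuity. The sets $\Sigma_\beta\cap N$ are pairwise disjoint up to null sets, so only countably many have positive measure. The last assertion follows from Lemma 2.4. □

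Next, we show that countability cannot be improved. For the rest of this section, we assume

$$d\ge2,\qquad c\text{ is nowhere }H^2,\qquad u_a=0,\quad u_b=1.\tag{10}$$

Example 2.5 provides such potentials, and $N=\Omega$ holds by Lemma 2.4. We write $u(y,\beta)$ for the control $u_\beta$ associated with the desired state $y$. Condition (2) now says that $u=1$ on $\{q>\beta\}$ and $u=0$ on $\{q<\beta\}$. In particular,

$$u(y,\beta)\ne0\iff\beta<\beta^*(y):=\operatorname{ess\,sup}Sy.$$

Fix a nonempty countable set $\Lambda\subset(0,\infty)$. We call $y\in L^2(\Omega)$ *adapted* if $\Omega$ is covered by countably many measurable sets, on each of which $y-\beta c$ agrees with a function from $H^2_{\mathrm{loc}}(\Omega)$ for some $\beta\in\Lambda$. Adapted functions are dense, since they include $\beta c+C_c^\infty(\Omega)$ for $\beta\in\Lambda$.

For an adapted desired state $y$, every critical weight $\beta'$ belongs to $\Lambda$. Indeed, applying $A$ to the identity $q_{\beta'}=\beta'$ on $\Sigma_{\beta'}$ gives $y-\beta'c=Su_{\beta'}$ there. So, for some $\beta\in\Lambda$, the function $(\beta-\beta')c$ agrees with an $H^2_{\mathrm{loc}}$-function on a set of positive measure. This forces $\beta'=\beta$.

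The following lemma creates a singular arc for one weight while hardly affecting finitely many given controls.

**Lemma 3.5.** *Assume (10). Let $y$ be adapted, let $\beta\in\Lambda$ satisfy $u(y,\beta)\ne0$, let $\Lambda'\subset\Lambda$ be finite, and let $\varepsilon\in(0,1)$. Then there are an adapted $y'$, open balls $D\subset B\subset\Omega$, and $h\in L^2(\Omega)$ such that*

*(i) $\|y'-y\|<\varepsilon$, $\|h\|<\varepsilon$, $|B|<\varepsilon$, and $y'=y+Sh$ outside $B$;*

*(ii) $\|u(y',\beta')-u(y,\beta')\|<\varepsilon$ for all $\beta'\in\Lambda'$;*

*(iii) $\|u(y',\beta)-\frac12\|_{L^2(D)}<\frac14|D|^{1/2}$.*

*Proof.* Let $u:=u(y,\beta)$, and let $q$ be its adjoint state.

*Step 1: flattening the adjoint state.* If $d\ge4$, choose any $\omega_0\in\Omega$. If $d\in\{2,3\}$, then $q$ is continuous, and we choose $\omega_0$ with $q(\omega_0)=\beta$. Such a point exists because $\Omega$ is connected: we have $q\ge\beta$ on $\{u>0\}$, while $q\ge\beta$ on all of $\Omega$ is incompatible with $q\in H_0^1(\Omega)$.

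For large $l$, let $B^l:=B_{1/l}(\omega_0)$ and $f:=\zeta\,(q-\beta)$, where $\zeta\in C_c^\infty(B^l)$ equals $1$ near $\omega_0$. We claim that $f$ lies in the closure of $C_c^\infty(B^l\setminus\{\omega_0\})$ in $H_0^2(B^l)$.

A continuous functional which annihilates this subspace is a distribution supported at $\omega_0$, and it belongs to $H^{-2}(\mathbb R^d)$. Up to a phase factor, its Fourier transform is a polynomial $\pi$ with $\int|\pi(\xi)|^2(1+|\xi|^2)^{-2}\,\mathrm d\xi<\infty$. Hence, it is a multiple of the Dirac measure if $d\in\{2,3\}$, and zero if $d\ge4$. In both cases it annihilates $f$, so the claim follows from the Hahn–Banach theorem.

Subtracting $f$ from a good approximation, we find $\rho_l\in H_0^2(B^l)$ with $\|\rho_l\|_{H^2}\le1/l$ such that $q+\rho_l=\beta$ on a smaller concentric ball $D^l$. We extend $\rho_l$ by zero.

*Step 2: a matching desired state.* Let $\tilde u_l:=u$ outside $B^l$. On $B^l$, let $\tilde u_l$ equal $1$, $\frac12$, or $0$ according to whether $q+\rho_l$ is greater than, equal to, or less than $\beta$. Put

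$$h_l:=\tilde u_l-u,\qquad y_l:=y+A\rho_l+Sh_l.$$

Then $S(y_l-S\tilde u_l)=q+\rho_l$, so $\tilde u_l=u(y_l,\beta)$ by (2). Moreover, $\|h_l\|\le|B^l|^{1/2}$ and $y_l\to y$.

For fixed $k$ and $l\ge k$, we have $S(y_l-y)=S^2h_l$ on $\Omega\setminus\overline{B^k}$. By Proposition 3.2 with constant weights, $u(y_l,\beta')\to u(y,\beta')$ in $L^2$ on this set for each $\beta'\ge0$. Since $k$ is arbitrary and the controls are uniformly bounded, the convergence holds in $L^2(\Omega)$.

Fix $l$ such that $|B^l|^{1/2}$, $\|y_l-y\|$, and $\|u(y_l,\beta')-u(y,\beta')\|$ for $\beta'\in\Lambda'$ are all less than $\varepsilon/3$. Set $B:=B^l$, $D:=D^l$, and $h:=h_l$.

*Step 3: restoring adaptedness.* Outside $B$, we have $y_l=y+Sh$. On $D$, we have $y_l=A(q+\rho_l)+S\tilde u_l=\beta c+S\tilde u_l$. Only the annulus $R:=B\setminus\overline D$ needs a correction.

Choose $y_k'\to y_l$ in $L^2(\Omega)$ such that $y_k'=y_l$ outside $R$ and $(y_k'-\beta c)|_R\in C_c^\infty(R)$. Each $y_k'$ is adapted. On $O:=\Omega\setminus\overline R$, the functions $S(y_k'-y_l)$ are annihilated by $A$, so they tend to zero in $V(O)$. Proposition 3.2 gives $u(y_k',\beta')\to u(y_l,\beta')$ in $L^2(O)$ for each $\beta'\ge0$.

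Any two feasible controls differ by less than $\varepsilon/3$ in $L^2(R)$. Since $D\subset O$ and $\tilde u_l=\frac12$ on $D$, the function $y':=y_k'$ satisfies (i)–(iii) for large $k$. □

**Theorem 3.6.** *Assume (10), and let $\Lambda\subset(0,\infty)$ be nonempty and countable. For a dense set of desired states $y_{\mathrm d}\in L^2(\Omega)$, the set of critical weights is exactly $\{\beta\in\Lambda\mid\beta<\beta^*(y_{\mathrm d})\}$. In particular, if $\Lambda$ is bounded, then it is the set of critical weights for some $y_{\mathrm d}$.*

*Proof.* Fix an adapted $y^0$ and $\varepsilon_0\in(0,1)$. Let $\{\beta_k\}_{k\ge1}\subset\Lambda$ contain each element of $\Lambda$ infinitely often. We construct adapted functions $y^k$ recursively.

If $u(y^{k-1},\beta_k)=0$, we set $y^k:=y^{k-1}$, $h_k:=0$, and $B^{(k)}:=\varnothing$. Otherwise, we call step $k$ *active* and apply Lemma 3.5 to $y^{k-1}$, $\beta_k$, $\Lambda':=\{\beta_1,\dots,\beta_{k-1}\}$, and some $\varepsilon_k\le2^{-k}\varepsilon_0$. This yields $y^k$, $h_k$, and balls $D_k\subset B^{(k)}$. By (ii) and (iii), we can take $\varepsilon_k$ so small that

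$$\|u(y^k,\beta_j)-\tfrac12\|_{L^2(D_j)}<\tfrac14|D_j|^{1/2}\quad\text{for all active }j\le k.\tag{11}$$

The sequence $\{y^k\}$ converges to some $y_{\mathrm d}$ with $\|y_{\mathrm d}-y^0\|\le\varepsilon_0$. For each $K$, we have $y_{\mathrm d}=y^K+S\sum_{k>K}h_k$ outside $\bigcup_{k>K}B^{(k)}$, a set of measure at most $2^{-K}$. Thus, $y_{\mathrm d}$ is adapted, and its critical weights lie in $\Lambda$. They are smaller than $\beta^*(y_{\mathrm d})$, since the associated controls are nonzero.

Conversely, let $\beta\in\Lambda$ satisfy $u(y_{\mathrm d},\beta)\ne0$. By Lemma 2.2, $u(y^k,\beta)\rightharpoonup u(y_{\mathrm d},\beta)$. Hence, $u(y^k,\beta)\ne0$ for large $k$, and $\beta=\beta_j$ for some active $j$. Passing to the weak limit in (11) gives

$$\|u(y_{\mathrm d},\beta)-\tfrac12\|_{L^2(D_j)}\le\tfrac14|D_j|^{1/2}.$$

This is impossible for a function with values in $\{0,1\}$. So $|\Sigma_\beta|>0$, and $\beta$ is critical.

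For the last assertion, note that $\{y\mid\beta^*(y)>\sup\Lambda\}$ is open in $L^2(\Omega)$. It is nonempty because the range of $S$ contains $C_c^\infty(\Omega)$. □

## 4 Consequences for semivectorial bilevel optimal control

We return to the general setting of Assumption 2.1.

### 4.1 Existence without weak lower semicontinuity

The first result decides, instance by instance, whether [Dempe and Mehlitz, 2018, Theorem 4.6] extends to all lower semicontinuous objectives.

**Theorem 4.1.** *The following statements are equivalent:*

*(i) there is no critical weight;*

*(ii) $\Psi_{\mathrm{we}}$ is compact in $L^2(\Omega)$;*

*(iii) (BOC) has a solution for every lower semicontinuous $J\colon L^2(\Omega)\to\mathbb R$;*

*(iv) (BOC) has a solution for every Lipschitz continuous $J\colon L^2(\Omega)\to\mathbb R$.*

*Proof.* Theorem 3.4 and $\Psi_{\mathrm{we}}=\Phi(\Delta^3)$ give (i)⇒(ii). The implications (ii)⇒(iii)⇒(iv) are clear. If $\beta$ is critical, consider the Lipschitz continuous functional

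$$J(u):=\int_{\Sigma_\beta\cap N}\min\{|u|,|u-u_a|,|u-u_b|\}\,\mathrm d\omega+\|S(u-u_\beta)\|.$$

It is positive everywhere, since the second term vanishes only at $u_\beta$, where the first one is positive. By Lemmas 3.3 and 2.2, $J(u_{\beta'})\to0$ as $\beta'\downarrow\beta$. Thus, (iv) fails. □

Next, we treat the inverse problem behind [Dempe and Mehlitz, 2018, Theorem 4.7]. Fix form functions $v^1,\dots,v^n\in L^2(\Omega)$. An *instance* consists of a nonempty compact set $P\subset\mathbb R^n$, a function $v^0\in L^2(\Omega)$, and continuous mappings $u_a,u_b\colon P\to L^2(\Omega)$ with $u_a(p)\le u_b(p)$. Let $\Psi_{\mathrm{we}}(p)$ be the weakly efficient set of (MOC) for these bounds and the desired state $v^0+\sum_ip_iv^i$. We consider

$$F(p,u)\to\min_{p,u},\qquad p\in P,\quad u\in\Psi_{\mathrm{we}}(p).\tag{IOC}$$

**Theorem 4.2.** *The following statements are equivalent:*

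*(i) the sets $N(Sc),N(Sv^1),\dots,N(Sv^n)$ are null;*

*(ii) for every instance, the feasible set of (IOC) is compact in $\mathbb R^n\times L^2(\Omega)$;*

*(iii) for every instance and every lower semicontinuous $F$, (IOC) has a solution;*

*(iv) for $P=[0,1]^n$, $v^0=S(\frac12)$, $u_a=0$, $u_b=1$, and every continuous quadratic $F$, (IOC) has a solution.*

*They hold if $c,v^1,\dots,v^n$ are of class $H^2_{\mathrm{loc}}$ on an open subset of full measure. They fail if one of these functions is nowhere $H^2$.*

*Proof.* Assume (i). It suffices to show that the solution of the scalarized problem is continuous on $P\times\Delta^3$. Let $(p^l,z^l)\to(p,z)$. By Lemma 2.2, we may assume $z_1>0$ and $z_2=0$.

The domain $\Omega$ is covered by countably many sets $E$ which are patches for all $Sv^i$ simultaneously, say $Sv^i=\psi^i$ on $E$ with $\psi^i\in V(O)$. Since $|N|=0$, Proposition 3.2 applies to each such $E$ with $\psi_l:=\sum_i(p_i^l-p_i)\psi^i$. The controls therefore converge in measure on $\Omega$, and in $L^2(\Omega)$ by Vitali's theorem. This proves (ii). The implications (ii)⇒(iii)⇒(iv) are clear.

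Now suppose that one of the sets in (i), say $N'$, has positive measure. For the instance in (iv), the functional

$$F(p,u):=\int_{N'}u(1-u)\,\mathrm d\omega+\|S(u-\tfrac12)\|^2$$

is positive on the feasible set. To see that its infimum is zero, we exhibit feasible controls which take only the values $0$ and $1$ on $N'$ and converge weakly to $\frac12$.

If $N'=N(Sc)=N$, take $p=0$ and $u_\beta$ with $\beta\downarrow0$. Here $u_0=\frac12$ and $\Sigma_0=\Omega$, so Lemmas 3.3 and 2.2 give both properties.

If $N'=N(Sv^i)$, take $\alpha=\beta=0$, $p_i=t\downarrow0$, and $p_j=0$ for $j\ne i$. The adjoint state $S^2(\frac12-u)+tSv^i$ vanishes on $\{0<u<1\}$. This set is therefore a patch for $Sv^i$ and meets $N'$ in a null set. Weak convergence follows from Lemma 2.2.

Thus, (iv) fails. The final assertions follow from Lemma 2.4. □

For the Poisson equation, in particular, (BOC) is solvable for every lower semicontinuous objective, every desired state, and all box constraints. By Example 2.5, this property is destroyed by an arbitrarily small potential of class $C^{1,\gamma}$.

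### 4.2 A problem with a dense set of local minimizers

Let $\Psi^\circ_{\mathrm{we}}$ be the weakly efficient set of the convex bicriterial problem

$$\left.\begin{array}{r}\tfrac12\|Su-y_{\mathrm d}\|^2\\ \|u\|_{L^1(\Omega)}\end{array}\right\}\to\text{“min”}\qquad0\le u\le1.$$

It is the image under $\Phi$ of the edge $\{z_2=0\}$, i.e. $\Psi^\circ_{\mathrm{we}}=\{u_\beta\mid0\le\beta\le\infty\}$ with $u_\infty:=0$. If $c\in H^2_{\mathrm{loc}}(\Omega)$, this set is compact and connected by Theorem 3.4. Both properties can fail for rough potentials.

**Theorem 4.3.** *Assume (10). For a dense subset of the nonempty open set $\{y_{\mathrm d}\in L^2(\Omega)\mid\beta^*(y_{\mathrm d})>0\}$, the following assertions hold:*

*(i) in the weak topology, $\Psi^\circ_{\mathrm{we}}$ is homeomorphic to $[0,1]$;*

*(ii) in the norm topology, $\Psi^\circ_{\mathrm{we}}$ is totally disconnected, and its isolated points are dense in it;*

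*(iii) for every function $J$, the strict local minimizers of $J$ on $\Psi^\circ_{\mathrm{we}}$ are dense in $\Psi^\circ_{\mathrm{we}}$.*

*Proof.* Apply Theorem 3.6 with $\Lambda:=\mathbb Q\cap(0,\infty)$, and take a resulting desired state with $\beta^*:=\beta^*(y_{\mathrm d})>0$. The critical weights are the rationals in $(0,\beta^*)$. Moreover, $\Psi^\circ_{\mathrm{we}}=\{u_\beta\mid0\le\beta\le\beta^*\}$, where $u_0\ne0$ and $u_{\beta^*}=0$.

(i) On $U_{\mathrm{ad}}$, the $L^1$-norm equals the weakly continuous functional $m(u):=\int_\Omega u\,\mathrm d\omega$. Each $u_\beta$ minimizes the strictly convex tracking term over $\{u\in U_{\mathrm{ad}}\mid m(u)\le m(u_\beta)\}$. Hence, $m$ is injective on $\Psi^\circ_{\mathrm{we}}$. By Lemma 2.2, this set is weakly compact and weakly connected. So $m$ maps it homeomorphically onto a nondegenerate compact interval.

(ii) By (9), $u_\beta$ is isolated whenever $\beta$ is critical. Any other $\beta\in[0,\beta^*]$ is a limit of critical weights $\beta_k$, and Theorem 3.4 gives $u_{\beta_k}\to u_\beta$. Thus, the isolated points are dense.

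Suppose that a connected set $K\subset\Psi^\circ_{\mathrm{we}}$ contains distinct points $u_\beta$ and $u_{\beta'}$, where $\beta<\beta'\le\beta^*$. Choose a critical $\beta''\in(\beta,\beta')$. Adding the optimality inequalities for two weights shows that $m(u_\beta)$ is nonincreasing in $\beta$. The intermediate value theorem and the injectivity of $m$ therefore give $u_{\beta''}\in K$. This is impossible because $u_{\beta''}$ is isolated.

(iii) An isolated feasible point is a strict local minimizer of every objective. □

These local minimizers belong to the semivectorial problem itself. They are therefore of a different nature from the artificial ones in [Dempe and Mehlitz, 2018, Example 2.3], which appear only in the scalar surrogate.

## 5 Concluding remarks

For distributed elliptic control with box constraints, we have determined how far the existence results of Dempe and Mehlitz extend beyond weakly lower semicontinuous objectives. Local $H^2$-regularity of the potential and of the form functions makes that assumption superfluous, even in the presence of singular arcs. Regularity of class $C^{1,\gamma}$ for all $\gamma<1$ does not. For fixed data, the obstruction is confined to countably many weights, and under (10) these can form any nonempty, bounded, countable subset of $(0,\infty)$.

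The restriction $d\ge2$ enters only when the adjoint state is flattened in Lemma 3.5. We do not know whether Theorem 3.6 holds for $d=1$. Lemma 3.1 relies on the locality of $A^2$, so boundary control and partial observation are not covered.
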